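\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremagain}{Theorem \ref{thm:main}}
\newtheorem*{corollaryagain}{Corollary \ref{cor:nash}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\LV}{\mathcal{L}_{\mathrm{V}}}
\newcommand{\LP}{\mathcal{L}_{\mathrm{P}}}

\title{Characterizing Checkable Answers \\ with Acceptance Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

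\begin{abstract}
Training a verifier against an untrusted prover is worthwhile only if the solutions of the training game deserve our trust. The main theorem of Anil, Zhang, Wu and Grosse gives this assurance for Prover-Verifier Games: when the verifier commits first, before the instance is known, the Stackelberg equilibria are exactly the complete and sound protocols. We give a shorter proof based on the verifier's acceptance envelope, the highest acceptance probability available on each input. One chain of two equivalences proves necessity and sufficiency for both orders of play, with arbitrary policy classes and possibly infinitely many inputs. The original statement leaves open how to treat inputs of probability zero and ties between infinite losses. We make these conventions explicit, and show on a three-input example that some such conventions are unavoidable.
\end{abstract}

\section{Introduction}
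A learned model can be far better at producing answers than its users are at judging them. One remedy, borrowed from complexity theory, is to have the model supply evidence to a weaker agent that we trust. If the checking procedure is itself learned, why should it accept all good claims and no bad ones?

\citet{anil2021} address this question with the Prover-Verifier Game (PVG). The prover always wants the answer ``yes'', and the verifier wants the true answer. Their central result, the verifier-leading theorem of \cite[Section 3.3]{anil2021}, identifies the equilibria with the complete and sound protocols. Its proof has two halves. Necessity is shown by examining deviations on each label. Sufficiency is shown by contraposition: the verifier is decomposed into deterministic components, and incomplete and unsound components are treated in turn. Later proofs for variants of the game also argue the two directions separately \cite{kirchner2024,kim2026}.

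Can a single argument do all of this? We observe that a protocol is complete and sound exactly when three functions of the input coincide: the acceptance probability that the prover obtains, the highest one that it could obtain, and the label. The prover's optimality equates the first two, and the verifier's optimality equates the last two. The resulting proof needs no separate directions, no decomposition of the verifier, and no separate treatment of completeness and soundness. It retains one idea from \cite{anil2021}, that the verifier can secure zero loss, and it invokes no earlier result.

\section{Background}
\subsection{Interactive Proof Systems}
In a proof system, a prover tries to persuade a verifier that the answer to a decision problem is ``yes'' \cite{arora2009}. We are concerned with systems that use one message and make no errors. Such a system is \emph{complete} if its prover is always accepted on positive instances. It is \emph{sound} if no prover is ever accepted on a negative instance.

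\subsection{Sequential Games}
In a sequential game, a leader announces a strategy $v$, and a follower chooses $p$ among its optimal responses, which we call the \emph{replies} to $v$. When there are several, we use the usual worst-case evaluation, as in \cite[Definition 5]{hammond2025}.

\begin{definition}[Stackelberg Equilibrium]\label{def:stack}
The \emph{cost} of $v$ is the supremum of the leader's loss over all replies to $v$, or $+\infty$ if there is no reply. A pair $(v,p)$ is a Stackelberg equilibrium if $v$ has minimum cost and $p$ is a reply to $v$.
\end{definition}

A pair is a \emph{Nash equilibrium} if each strategy minimizes its owner's loss when the other is held fixed.

\section{Prover-Verifier Game}
We recall the model of \cite{anil2021}, spell out its two verifier-leading formulations, and then state the theorem.

\subsection{Desiderata and Incentives}
\textbf{Notation:} Inputs $x$ are drawn from a distribution $\mu$ on a discrete set $\X$ and have labels $f(x)\in\{0,1\}$. We take $\X$ to be the support of $\mu$, since expected losses cannot constrain behaviour elsewhere. Messages lie in a set $\M$. The prover has a class $\Pol$ of policies $\X\to\M$. A verifier $v$ is a convex combination of members of a class $\Ver$ of maps $\X\times\M\to\{0,1\}$. Both classes contain the constant maps and are otherwise arbitrary.

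Let $\Str\supseteq\Pol$ be the prover's strategy set, that is, the set of maps $\X\to\M$ it can realize in the given order of play (Section \ref{sec:forms}). The \emph{profile} of $p\in\Str$ against $v$ and the \emph{envelope} of $v$ are
\[
v_p(x)=v(x,p(x)),\qquad \bar v(x)=\sup_{q\in\Str}v_q(x)=\sup_{m\in\M}v(x,m).
\]
The two suprema agree because $\Str$ contains the constants. We call $p$ \emph{dominant} against $v$ if $v_p=\bar v$, so that it is optimal for the prover on every input at once.

\medskip\noindent
\textbf{Desiderata:} A pair $(v,p)$ is \emph{desirable} if $v_p=f$ (completeness) and $v_q\le f$ for all $q\in\Str$ (soundness). Taking the supremum over $q$, this reads
\begin{equation}\label{eq:desirable}
v_p=\bar v=f.
\end{equation}
As in \cite{anil2021}, the problem is assumed to admit a desirable pair $(v^*,p^*)$.

\medskip\noindent
\textbf{Loss Functions:} Both agents use the log loss, with target $f(x)$ for the verifier and target $1$ for the prover:
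\begin{equation}\label{eq:losses}
\LV(v,p)=\E_\mu\bigl[-\log(1-|v_p-f|)\bigr],\qquad
\LP(v,p)=\E_\mu\bigl[-\log v_p\bigr].
\end{equation}
Both take values in $[0,\infty]$. Every input has positive probability, so
\begin{equation}\label{eq:zero}
\LV(v,p)=0\iff v_p=f.
\end{equation}

\subsection{The Two Verifier-Leading Formulations}\label{sec:forms}
\textbf{Verifier, Instance, Prover:} The prover sees $x$ and then selects a policy to minimize $-\log v(x,p(x))$. The constant policies let it send any message, so $\Str$ consists of all maps $\X\to\M$. Its replies are exactly the dominant strategies.

\medskip\noindent
\textbf{Verifier, Prover, Instance:} The prover selects one policy in advance, so $\Str=\Pol$, and it minimizes $\LP$. Ties now matter. If there is a negative input, \emph{every} policy has infinite loss against a sound verifier, whether or not it proves the positive instances. The proof in \cite{anil2021} handles this implicitly, by comparing policies on positive and negative inputs separately. We state the rule explicitly:
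\begin{quote}
If dominant strategies exist, they are the replies. Otherwise the replies are all minimizers of $\LP$.
\end{quote}
A dominant strategy minimizes $\LP$, so the rule only breaks ties. Section \ref{sec:examples} shows that, against complete and sound verifiers, it is the only rule consistent with the theorem.

\subsection{Characterizing the Equilibria}
The following is the main theorem of \cite{anil2021}. Proofs are in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:main}
Suppose that a desirable pair exists. In both verifier-leading formulations, $(v,p)$ is a Stackelberg equilibrium if and only if it is desirable.
\end{theorem}

The idea is to read \eqref{eq:desirable} as one equation per player. A dominant reply gives $v_p=\bar v$, after which the verifier is simply fitting $\bar v$ to $f$. An exact fit exists, so the optimal fits are the exact ones. A restricted prover may have no dominant strategy, but then the verifier cannot have zero cost. The theorem also characterizes the verifier alone: since a verifier of zero cost has a reply, the optimal verifiers are precisely the complete and sound ones.

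The two Nash statements of \cite[Section 3.3]{anil2021} follow from the same equation.

\begin{corollary}\label{cor:nash}
Every desirable pair, and hence every verifier-leading Stackelberg equilibrium, is a Nash equilibrium of the simultaneous game with the same strategy sets.
\end{corollary}

\section{Related Work}
\textbf{Prover-Verifier Games:} The model, Theorem \ref{thm:main}, Corollary \ref{cor:nash} and the comparison with a zero-loss verifier are due to \citet{anil2021}. Their sufficiency argument passes from the existence of a policy that fools the verifier to a positive verifier loss. For a restricted prover who moves before seeing the instance, one must also show that such a policy is a reply. The second paragraph of our proof supplies this step.

\medskip\noindent
\textbf{AI Safety:} \citet{kirchner2024} prove an analogous theorem for a game with separate helpful and sneaky provers. They check one direction directly and obtain the other by contradiction. \citet{kim2026} extend that argument to a game with a translator. \citet{hammond2025} replace expected losses by worst-case losses and match approximate equilibria with proof systems that may err. They also show that the correspondence for the original game can fail once soundness error is allowed. This is consistent with Theorem \ref{thm:main}, which assumes an error-free protocol.

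\medskip\noindent
\textbf{Computational Complexity and Strategic Classification:} The envelope is an old device. Maximizing over certificates is how a verifier defines a language in NP \cite{arora2009}. In strategic classification, one accounts for a best-responding agent by maximizing the classifier over the reports available to that agent \cite{hardt2016,krishnaswamy2021}. Our contribution is to use this device to merge the parts of the PVG proof, including the case in which no policy attains the envelope.

\section{Examples}\label{sec:examples}
This section explains the conventions adopted above. The proof of Theorem \ref{thm:main} does not depend on it.

\subsection{A Three-Input Problem}
Let $\X=\{a,b,c\}$, $\mu=(\frac12,\frac14,\frac14)$, $f=(1,0,0)$ and $\M=\{0,1\}$. Let $\Pol$ consist of the constant policies $p_0$ and $p_1$, and let the prover move before seeing the input. Besides the constants, $\Ver$ contains the two verifiers in Table \ref{tbl:example}. The pair $(v^*,p_1)$ is desirable, while $w$ is unsound.

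\begin{table}[ht]
\centering
\caption{Profiles in the three-input problem. The prover's loss is infinite in all four cases.}
\label{tbl:example}
\begin{tabular}{llcc}
\toprule
\textbf{Verifier} & \textbf{Accepted pairs} & \textbf{Profile of $p_0$} & \textbf{Profile of $p_1$}\\
\midrule
$v^*$ & $(a,1)$ & $(0,0,0)$ & $(1,0,0)$\\
$w$ & $(a,1),\ (b,0)$ & $(0,1,0)$ & $(1,0,0)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why the Conventions Are Needed}
\textbf{Preferring Dominant Strategies:} If all minimizers of $\LP$ were replies, then $p_0$ would be a reply to $v^*$, giving $v^*$ infinite cost. The constant verifier $\frac12$ has cost $\log 2$, so necessity would fail.

More generally, take any problem and any rule for replies under which the theorem holds. If $(v,p)$ is desirable, then $v$ is optimal. Thus $q$ is a reply to $v$ exactly when $(v,q)$ is an equilibrium, which by the theorem and \eqref{eq:desirable} means that $q$ is dominant. The statement itself therefore forces our rule at every complete and sound verifier.

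\medskip\noindent
\textbf{Worst-Case Ties:} Neither policy is dominant against $w$, and their losses tie. Breaking this tie in the verifier's favour would make $(w,p_1)$ a zero-loss equilibrium, so sufficiency would fail. The issue does not arise when a dominant strategy exists, since all replies then have the same profile.

\medskip\noindent
\textbf{Support:} If we moved all the mass to $a$ but still demanded soundness on $b$ and $c$, the verifier that always accepts would be optimal and unsound.

\medskip\noindent
\textbf{Available Provers:} In \cite{anil2021}, completeness and soundness quantify over a set $C_p$ that is not defined. We read it as the strategy set $\Str$. This differs from $\Pol$ only if the prover sees the instance first, and there it cannot be replaced by $\Pol$. To see this, take two positive inputs, $\M=\X$, constant policies, and a verifier that accepts exactly when $m=x$. The prover convinces it on both inputs by choosing its policy after seeing $x$. This verifier is therefore optimal, although no single policy in $\Pol$ convinces it on both.

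\section{Discussion}
We proved the verifier-leading theorem by reducing both equilibrium and desirability to the equation $v_p=\bar v=f$. The proof uses no structure of the verifier class, so it applies to any family of maps $\X\times\M\to[0,1]$ that admits a desirable pair.

The envelope also describes imperfect verifiers. If $v$ has a dominant reply, its cost is $\E_\mu[-\log(1-|\bar v-f|)]\ge\E_\mu|\bar v-f|$. The cost thus bounds the probability of a wrong decision against the most persuasive prover. We have not addressed whether training finds an equilibrium. The convergence results of \cite{anil2021}, like its negative results for the other orders of play, are separate statements.

\appendix
\section{Proofs of the Equilibrium Results}\label{app:proofs}

\begin{theoremagain}
Suppose that a desirable pair exists. In both verifier-leading formulations, $(v,p)$ is a Stackelberg equilibrium if and only if it is desirable.
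\end{theoremagain}

\begin{proof}
Since $p^*$ is dominant against $v^*$, every reply to $v^*$ has profile $f$, so the minimum cost is $0$. Hence
\[
(v,p)\text{ is an equilibrium}
\iff p\text{ is a reply and all replies have profile }f
\iff v_p=\bar v=f.
\]
The first equivalence is \eqref{eq:zero}. The second is immediate when the replies are the dominant strategies, because these are the strategies with profile $\bar v$.

Otherwise no strategy is dominant and the replies are the minimizers of $\LP$. The last condition is then false, and so is the middle one. Indeed, if a reply $p$ has profile $f$, then $v_q(x)>v_p(x)=f(x)$ for some $q$ and $x$, which forces $v_p(x)=0$. The minimum of $\LP$ is thus infinite, so $q$ is also a reply, and $v_q\ne f$.
\end{proof}

\begin{corollaryagain}
Every desirable pair, and hence every verifier-leading Stackelberg equilibrium, is a Nash equilibrium of the simultaneous game with the same strategy sets.
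\end{corollaryagain}

\begin{proof}
In \eqref{eq:desirable}, the equality $v_p=\bar v$ minimizes the prover's loss, and $v_p=f$ minimizes the verifier's.
\end{proof}

\end{document}
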